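\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{paralist}
\usepackage{geometry}
\usepackage[colorlinks, citecolor=red]{hyperref}

\newcommand{\cK}{{\mathcal K}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\ox}{\overline{x}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title[Faster rates for symmetric AM]{Faster rates for symmetric alternating minimization in total variation problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

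\begin{abstract}
In this paper, we improve the complexity theorem of Lei and Xie for the symmetric alternating minimization (sAM) algorithm in isotropic total variation (TV) minimization. Their bound is $O(\epsilon^{-3/2})$ under a boundedness hypothesis, and the usual smoothing argument gives $O(\epsilon^{-1})$. We prove that the same algorithm, with a fixed penalty parameter and no restart, needs only $O(\epsilon^{-11/12})$ iterations on every instance. An example shows that the exponent cannot be lowered below $5/6$. We then add restarts and a step that merges flat regions. The resulting method keeps the cost per iteration, has no parameter to tune, and needs $O(\log(1/\epsilon))$ iterations on every instance, with an explicit accelerated rate. Neither upper bound requires strict complementarity, a unique solution or an injective blur operator.
\end{abstract}

\maketitle

\section{Introduction}
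Total variation (TV) regularization \cite{rof} remains a standard tool for restoring images with sharp edges. A popular way to handle it is to split off the image gradient by a quadratic penalty and apply alternating minimization (AM), so that an iteration consists of one shrinkage and one structured linear system \cite{ftvd}. Lei and Xie \cite{LX} introduced a symmetric AM (sAM) algorithm of this type and identified it with the accelerated proximal gradient (APG) method \cite{fista}. They proved that it finds an $\epsilon$-optimal solution of the TV problem in $O(\epsilon^{-3/2})$ iterations, provided that the penalized objective stays bounded along the iterates \cite[Theorem 4.2]{LX}. In this paper, we study how far this bound can be lowered.

Several better bounds are known. The penalty amounts to a Huber smoothing, so the arguments of \cite{bt-smooth,nes-smooth} give $O(\epsilon^{-1})$ for sAM itself. Primal-dual methods have the same order, and reach $O(\epsilon^{-1/2})$ for a strongly convex data term \cite{cp}. Restarted smoothing methods reach $O(\epsilon^{-1/2})$ under quadratic growth \cite{adcock,roulet}. The linear rates that we know for splitting methods and that cover isotropic TV rest on strict complementarity or a similar condition \cite{ding,gil,liang}, or on an assumed primal-dual error bound \cite{diaz}. Interior point and Newton-type methods can do without strict complementarity \cite{goldfarb,zts}, but they solve a new Newton system at each step, which the fast Fourier transform does not diagonalize.

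For APG with the classical momentum and no restart, the known bounds under quadratic growth alone remain $O(1/k^2)$ in the accelerated regime; see the survey in \cite[Section 2.3]{adlr}. The rate $O(1/k^3)$ is known under the additional flatness condition $\langle\nabla F(x),x-x^*\rangle\geq2(F(x)-F(x^*))$ \cite{aadr}. The Huber function violates this condition, because it grows linearly. Our main observation is that, for a sum of Euclidean norms, the violation is bounded by the squared gradient times the distance to the solution set. It can therefore be absorbed by the damping that is implicit in Nesterov's scheme \cite{shi}. We obtain the following results.
\begin{itemize}
\item The unmodified sAM algorithm needs $O(\epsilon^{-11/12})$ iterations on every instance, with no boundedness hypothesis. On nondegenerate instances it needs $O(\epsilon^{-8/9})$ iterations.
\item A variant with restarts and merging needs $O(\log(1/\epsilon))$ iterations on every instance. For denoising, the factor in front of the logarithm depends only on the regularization parameter and the smallest jump of the solution.
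\item Some modification is necessary for such a rate. On a fixed $4\times4$ image, sAM needs $\Omega(\epsilon^{-5/6})$ iterations to become and remain $\epsilon$-optimal, whatever the penalty parameter.
\end{itemize}

Section \ref{s2} collects preliminaries and Section \ref{s3} describes the new variant. The upper bounds are stated and proved in Section \ref{s4}, and the lower bound in Section \ref{s5}. Section \ref{s6} contains concluding remarks.

\section{Preliminaries}\label{s2}
We write $\|\cdot\|$ and $\dist$ for the Euclidean norm and distance, and $\|x\|_M^2=\langle x,Mx\rangle$.

\subsection{TV model}
An $n\times n$ image is a vector $x\in\R^N$, $N=n^2$. Let $D_ix\in\R^2$ be its periodic forward difference at pixel $i$, and let $D$ stack the $D_i$. Then $\|D_i\|\le2$ and $\|D\|^2\le8$. Given a matrix $\cK$, data $f$ and $\mu>0$, the problem is
\begin{equation}\label{TV}
\min_x\Big\{\Phi(x):=\sum_{i=1}^N\|D_ix\|+\frac\mu2\|\cK x-f\|^2\Big\}.
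\end{equation}
The following assumption of \cite{LX} on the null spaces is in force throughout.
\begin{assumption}\label{ass}
$\cN(\cK)\cap\cN(D)=\{0\}$.
\end{assumption}
Thus $\Phi$ is coercive, and its set $X^*$ of minimizers is nonempty, convex and compact. Let $\Phi^*$ be the optimal value. Fix $x^*\in X^*$ and a multiplier $p$, that is,
\[
\|p_i\|\le1,\qquad \langle p_i,D_ix^*\rangle=\|D_ix^*\|,\qquad D^Tp+\mu\cK^T(\cK x^*-f)=0.
\]
Expanding the square gives
\begin{equation}\label{gap}
\Phi(x)-\Phi^*=\sum_i b_i(D_ix)+\frac\mu2\|\cK(x-x^*)\|^2,\qquad b_i(w):=\|w\|-\langle p_i,w\rangle\ge0 .
\end{equation}
The zero set $R_i$ of $b_i$ is the ray $\R_+p_i$ if $\|p_i\|=1$, and $\{0\}$ otherwise. Hence
\[
X^*=\{x:\ \cK x=\cK x^*,\ D_ix\in R_i\text{ for all }i\},
\]
and $p$ is a multiplier for every solution. We call the problem \emph{nondegenerate} if $X^*=\{x^*\}$ and $p$ can be chosen with $\|p_i\|<1$ whenever $D_ix^*=0$. In that case we choose $p$ in this way.

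If $\|p_i\|=1$, then $\|w-\|w\|p_i\|^2=2\|w\|b_i(w)$. Otherwise $\|w\|\le b_i(w)/(1-\|p_i\|)$. So there is a constant $C$ with
\begin{equation}\label{ray}
\dist(w,R_i)^2\le C\|w\|\,b_i(w)\qquad\text{for all }w\text{ and }i.
\end{equation}
We combine this with Hoffman's bound \cite{hoffman}: for finitely many matrices $A_i$ and polyhedra $P_i$ such that $S=\{x:A_ix\in P_i\text{ for all }i\}$ is nonempty, there is a $C$ with $\dist(x,S)^2\le C\sum_i\dist(A_ix,P_i)^2$ for all $x$. The next lemma follows the argument used for the group lasso in \cite{zhouso}; see also \cite{fnt} for unique solutions. For a set $I$ of pixels, put $\cV_I:=\{x:D_ix=0\text{ for }i\in I\}$.

\begin{lemma}\label{growth}
There is $\kappa>0$ such that, for every $I$ with $X^*\cap\cV_I\ne\emptyset$ (including $I=\emptyset$) and every $x\in\cV_I$,
\[
\Phi(x)-\Phi^*\ge\frac\kappa2\min\{d,d^2\},\qquad d=\dist(x,X^*\cap\cV_I).
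\]
If $\cK$ is injective, one can take $\kappa=\mu\sigma_{\min}(\cK)^2$.
\end{lemma}
\begin{proof}
If $d\le1$, then $Dx$ lies in a fixed bounded set. Hoffman's bound, \eqref{ray} and \eqref{gap} give $d^2\le C(\Phi(x)-\Phi^*)$, and there are finitely many $I$. The case $d>1$ follows by convexity along the segment from $x$ to its projection. The last claim is immediate from \eqref{gap}.
\end{proof}

\subsection{The symmetric alternating minimization algorithm}
For $\beta>0$, let
\[
\Psi_\beta(x,z):=\sum_i\|z_i\|+\frac\beta2\|z-Dx\|^2+\frac\mu2\|\cK x-f\|^2,\qquad \cW:=D^TD+\frac\mu\beta\cK^T\cK\succ0.
\]
The minimizer of $\Psi_\beta$ in $z$ is $\cS(Dx)$ and its minimizer in $x$ is $\cX(z)$, where
\[
\cS(w)_i:=\max\Big\{\|w_i\|-\frac1\beta,0\Big\}\frac{w_i}{\|w_i\|},\qquad \cX(z):=\cW^{-1}\Big(D^Tz+\frac\mu\beta\cK^Tf\Big),
\]
and $\cS(w)_i=0$ if $w_i=0$. Let $t_1=1$, $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$ and $\tau_k=(t_k-1)/t_{k+1}$.

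\bigskip
\centerline{\fbox{\parbox{0.96\textwidth}{
{\bf Algorithm 1: sAM (Algorithm 2 of \cite{LX}).}\\
Choose $\beta>0$ and $z^0$, and put $\widehat z^1=z^0$. For $k=1,2,\dots$:
\begin{compactenum}[\bf Step 1.]
\item $\ox^k=\cX(\widehat z^k)$, \ $z^k=\cS(D\ox^k)$, \ $x^k=\cX(z^k)$.
\item $\widehat z^{k+1}=z^k+\tau_k(z^k-z^{k-1})$.
\end{compactenum}}}}
\bigskip

The increments $t_{k+1}-t_k=\frac12+\sqrt{t_k^2+1/4}-t_k$ decrease, lie in $[\frac12,1]$ and equal $\frac12+O(1/k)$. Since $1-\tau_k=(t_{k+1}-t_k+1)/t_{k+1}$, the sequence $\tau_k\in[0,1)$ increases, and
\begin{equation}\label{tau}
\frac k2\le t_k\le k,\qquad 1-\tau_k\le\frac4k,\qquad \tau_k=1-\frac3k+O(k^{-3/2}).
\end{equation}

\subsection{The accelerated proximal gradient method}
We need only the smooth case. For $M\succ0$, call a differentiable function $F$ \emph{$M$-smooth} if $F$ and $\frac12\|\cdot\|_M^2-F$ are convex. By \cite[Theorem 2.1.5]{nes-book}, such a function satisfies
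\begin{equation}\label{smooth}
\tfrac12\|\nabla F(y)-\nabla F(x)\|_{M^{-1}}^2\le F(y)-F(x)-\langle\nabla F(x),y-x\rangle\le\tfrac12\|y-x\|_M^2 .
\end{equation}
The APG method starts from $\ox^1=x^0$ and iterates
\begin{equation}\label{apg}
x^k=\ox^k-M^{-1}\nabla F(\ox^k),\qquad \ox^{k+1}=x^k+\tau_k(x^k-x^{k-1}).
\end{equation}
The following is the estimate of \cite{fista}, written for an arbitrary comparison point.

\begin{lemma}\label{lapg}
Let $v^0=x^0$ and $v^k=x^{k-1}+t_k(x^k-x^{k-1})$. Then $x^k$ and $\ox^{k+1}$ are convex combinations of $v^0,\dots,v^k$, and for every $w$ and $k\ge1$,
\[
t_k^2\big(F(x^k)-F(w)\big)+\tfrac12\|v^k-w\|_M^2\le\tfrac12\|x^0-w\|_M^2 .
\]
\end{lemma}
\begin{proof}
The first claim follows from $t_kx^k=(t_k-1)x^{k-1}+v^k$ and $t_k\ox^k=(t_k-1)x^{k-1}+v^{k-1}$. By \eqref{smooth}, $F(x^k)+\frac12\|x^k-y\|_M^2\le F(y)+\frac12\|\ox^k-y\|_M^2$ for all $y$. Take $y=(1-1/t_k)x^{k-1}+w/t_k$, use convexity and multiply by $t_k^2$. The resulting inequalities telescope, because $t_k^2-t_k=t_{k-1}^2$ with $t_0:=0$.
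\end{proof}

Now put $F_\beta(x):=\min_z\Psi_\beta(x,z)+N/(2\beta)$. This function is obtained from $\Phi$ by replacing each term $\|D_ix\|<1/\beta$ by the larger number $\frac\beta2\|D_ix\|^2+\frac1{2\beta}$. It is $\beta\cW$-smooth, and
\begin{equation}\label{huber}
\Phi\le F_\beta\le\Phi+\frac N{2\beta},\qquad \nabla F_\beta(x)=\beta D^T\big(Dx-\cS(Dx)\big)+\mu\cK^T(\cK x-f).
\end{equation}
Hence $\cX(\cS(Dx))=x-(\beta\cW)^{-1}\nabla F_\beta(x)$. As $\cX$ is affine, Algorithm 1 is \eqref{apg} with $F=F_\beta$, $M=\beta\cW$ and $x^0=\cX(z^0)$. By \emph{sAM started at $x^0$} we mean this recursion with an arbitrary $x^0$. Lemma \ref{lapg}, \eqref{tau} and \eqref{huber} give, for all $w\in X^*$,
\begin{align}
F_\beta(x^k)-\Phi^*&\le\frac{2\beta\|x^0-w\|_\cW^2}{k^2}+\frac N{2\beta},\label{basic1}\\
\max\{\|v^k-w\|_\cW^2,\|x^k-w\|_\cW^2\}&\le\|x^0-w\|_\cW^2+\frac{Nk^2}{\beta^2}.\label{basic2}
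\end{align}
With $\beta=N/\epsilon$, \eqref{basic1} is the standard $O(1/\epsilon)$ bound.

\section{A symmetric alternating minimization algorithm with merging}\label{s3}
Suppose that we know the set $I$ of pixels at which the gradient of a solution vanishes. Near that solution, $F_\beta-\Phi$ is constant on $\cV_I$ as soon as $1/\beta$ is below the smallest nonzero jump. On $\cV_I$ there is then no need to let $\beta$ grow.

The equation $D_ix=0$ ties pixel $i$ to its two forward neighbors. So $\cV_I$ consists of the images that are constant on the connected components formed by these ties. The orthogonal projection $\cP_I$ onto $\cV_I$ averages over each component and costs $O(N)$ operations. A \emph{merged run} from $\ox^1=x^0\in\cV_I$ is the recursion
\begin{equation}\label{merged}
z^k=\cS(D\ox^k),\qquad x^k=\ox^k-\frac1L\cP_I\nabla_x\Psi_\beta(\ox^k,z^k),\qquad \ox^{k+1}=x^k+\tau_k(x^k-x^{k-1}),
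\end{equation}
where $L=8\beta+\mu\|\cK\|^2$. This is the cycle $\ox^k\to z^k\to x^k$ with a linearized last step. It is also \eqref{apg} for the restriction of $F_\beta$ to $\cV_I$, with $M=L\cdot\mathrm{Id}$.

\bigskip
\centerline{\fbox{\parbox{0.96\textwidth}{
{\bf Algorithm 2: sAM with restarts and merging.}\\
Choose $y^0\in\R^N$. For rounds $j=1,2,\dots$:
\begin{compactenum}[\bf Step 1.]
\item Perform $4^j$ iterations of sAM started at $y^{j-1}$ with $\beta=8^j$. Call the result $y^j$.
\item Set $I_j=\{i:\|D_iy^j\|\le2^{-j/2}\}$ and $\delta_j=\min\big(\{1\}\cup\{\|D_iy^j\|:i\notin I_j\}\big)$.
\item Set $I=I_j$, $\beta=2/\delta_j$, $\xi^0=\cP_Iy^j$ and $m_1=1$. Repeat the following for $l=1,2,\dots$, and stop as soon as $4^j$ iterations of \eqref{merged} have been spent.
\begin{compactenum}[(a)]
\item Perform a merged run of $m_l$ iterations from $x^0=\xi^{l-1}$. Let $\xi^l$ minimize $\Phi$ among $x^0,\dots,x^{m_l}$, and put $\Delta_l=\Phi(\xi^{l-1})-\Phi(\xi^l)$.
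\item If $l\ge2$ and $\Delta_l>\Delta_{l-1}/2$, set $m_{l+1}=2m_l$. Otherwise set $m_{l+1}=m_l$.
\end{compactenum}
\end{compactenum}
At any time, the output is the point with the smallest value of $\Phi$ among the $y^j$ and $\xi^l$ computed so far.}}}
\bigskip

We count every iteration in Steps 1 and 3. An iteration in Step 3 needs $O(N)$ operations and a fixed number of products with $\cK$ and $\cK^T$. Round $j+1$ starts from $y^j$, so a wrong guess of $I_j$ has no effect on later rounds.

The ingredients have precedents. Continuation in $\beta$ is used in \cite{ftvd}. Identifying an active set by a threshold that decays more slowly than the error is due to Facchinei, Fischer and Kanzow \cite{ffk}. Restriction to $\cV_I$ is used in \cite{cut,overton}, and restart lengths are adapted by comparing successive decreases in \cite{alamo}.

\section{Convergence analysis}\label{s4}
Our first theorem concerns the unmodified algorithm.

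\begin{theorem}\label{main1}
There is a constant $C$, depending only on $D,\cK,f,\mu$ and $z^0$, such that the iterates of Algorithm 1 satisfy
\begin{equation}\label{rate}
\Phi(x^k)-\Phi^*\le C\Big(\frac{\beta^{7/4}}{k^3}+\frac1\beta\Big)\qquad\text{for all }\beta\ge1,\ k\ge1.
\end{equation}
In particular, for $\beta=\max\{1,2C/\epsilon\}$, every $x^k$ with $k\ge\beta^{11/12}=O(\epsilon^{-11/12})$ is $\epsilon$-optimal. If the problem is nondegenerate, $7/4$ can be replaced by $5/3$, and $11/12$ by $8/9$.
\end{theorem}

The second theorem shows that Algorithm 2 always converges linearly.

\begin{theorem}\label{main2}
The points $y^j$ of Algorithm 2 converge to some $x^\infty\in X^*$. With $\kappa$ from Lemma \ref{growth}, put
\[
\delta:=\min\big(\{1\}\cup\{\|D_ix^\infty\|:D_ix^\infty\ne0\}\big),\qquad \chi:=1+\frac{\delta^{-1}+\mu\|\cK\|^2}{\kappa}.
\]
For every $\epsilon\in(0,1)$, the output is $\epsilon$-optimal after at most
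\begin{equation}\label{lin}
K_0+c\sqrt\chi\,\log(1/\epsilon)
\end{equation}
iterations. Here $c$ is an absolute constant, and $K_0$ is bounded by a universal polynomial in $N$, $\mu\|\cK\|^2$, $1/\kappa$, $1/\delta$, $\dist(y^0,X^*)$ and $1/\lambda_0$, where $\lambda_0$ is the least eigenvalue of $D^TD+\mu\cK^T\cK$.
\end{theorem}

\begin{remark}
One need not know $C$ to use Theorem \ref{main1}. For a budget of $k$ iterations, the choice $\beta=k^{12/11}$ gives the error $O(k^{-12/11})$. The proof works for any matrices $D_i$ satisfying Assumption \ref{ass}, so it also covers color images and analysis sparse recovery. The constant $C$ involves Hoffman constants and may grow quickly with $N$; the theorem is a statement about each fixed instance.
\end{remark}

\begin{remark}
For denoising, $\cK$ is the identity and $\kappa=\mu$, so $\chi=2+1/(\mu\delta)$ has no further dependence on the image size. In general, $\delta$ can depend on $y^0$ only if the solution is not unique.
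\end{remark}

\subsection{Proof of Theorem \ref{main1}}
In this subsection $\beta\ge1$, $F=F_\beta$ and $M=\beta\cW$. The letter $C$ denotes constants that are independent of $\beta$, $k$ and $x$. Note that $\|\cW\|\le C$. Let $\pi(x)$ be the projection of $x$ onto $X^*$ in the norm $\|\cdot\|_\cW$. Put $\nu=1$ if the problem is nondegenerate, and $\nu=1/2$ otherwise. The next lemma is our substitute for the flatness condition.

\begin{lemma}\label{flat}
Let $\cB$ be a bounded set. There is a $C$ such that, for all $\beta\ge1$ and $x\in\cB$, with $\gamma=F(x)-\Phi^*$,
\[
\langle\nabla F(x),x-\pi(x)\rangle\ge2\gamma-C\Big(\gamma^\nu\|\nabla F(x)\|^2+\gamma^{3/2}+\frac1\beta\Big).
\]
\end{lemma}
\begin{proof}
Put $x^*=\pi(x)$, $\Gamma=\|\nabla F(x)\|^2$, $z=\cS(Dx)$, $u=\beta(Dx-z)$ and
\[
r_i=\|z_i\|,\qquad r_i^*=\|D_ix^*\|,\qquad a_i=1-\langle u_i,p_i\rangle\in[0,2].
\]
We have $\|u_i\|\le1$ and $z_i=r_iu_i$, and $z_i$ is a multiple of $D_ix$ by a factor in $[0,1]$. Therefore
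\begin{equation}\label{f0}
\|D_ix-z_i\|\le\frac1\beta,\qquad \|u_i-p_i\|^2\le2a_i,\qquad r_ia_i=b_i(z_i)\le b_i(D_ix)\le\gamma .
\end{equation}
Moreover $\langle u_i-p_i,z_i\rangle=r_ia_i$ and $\langle u_i-p_i,u_i\rangle\ge-1$, while $\langle u_i-p_i,w\rangle=-\|w\|a_i$ for $w\in R_i$. So
\begin{equation}\label{f1}
\langle u_i-p_i,D_ix-w\rangle\ge(r_i+\|w\|)a_i-\frac1\beta\qquad(w\in R_i).
\end{equation}
By \eqref{huber} and the definition of $p$,
\begin{equation}\label{f2}
\nabla F(x)=D^T(u-p)+\mu\cK^T\cK(x-x^*).
\end{equation}
Since $b_i$ is $2$-Lipschitz, \eqref{gap} and \eqref{huber} give $\gamma\le\sum_ir_ia_i+\frac\mu2\|\cK(x-x^*)\|^2+C/\beta$. Using \eqref{f2} and \eqref{f1} with $w=D_ix^*$, we obtain
\begin{equation}\label{f3}
2\gamma-\langle\nabla F(x),x-x^*\rangle\le\sum_i(r_i-r_i^*)a_i+\frac C\beta .
\end{equation}

By Lemma \ref{growth}, $\dist(x,X^*)\le C\sqrt\gamma$ on $\cB$. Hence
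\begin{equation}\label{f4}
r_i-r_i^*\le\|D_i(x-x^*)\|\le\|x-x^*\|_\cW\le C\dist(x,X^*)\le C\sqrt\gamma .
\end{equation}
Convexity and \eqref{huber} give $\gamma\le\sqrt\Gamma\dist(x,X^*)+N/(2\beta)$, and so $\gamma\le C(\Gamma+1/\beta)$. As $\frac\mu2\|\cK(x-x^*)\|^2\le\gamma$, it follows from \eqref{f2} that
\begin{equation}\label{f5}
\|D^T(u-p)\|^2\le C(\Gamma+1/\beta).
\end{equation}

The main step is to show that, although $D^T$ has a kernel,
\begin{equation}\label{angle}
a_j\le C\Big(\Gamma+\frac1{\beta r_j}\Big)\qquad\text{whenever }r_j>0 .
\end{equation}
This is trivial if $r_j<1/\beta$. Number the pixels so that $r_1\ge r_2\ge\dots\ge r_N$, fix $j$ with $r_j\ge1/\beta$, and put $B=1/\beta+\sum_{i\ge j}r_ia_i$. Let $y$ be the Euclidean projection of $x$ onto the polyhedral cone $\{y:D_iy\in R_i\text{ for }i\ge j\}$. Only finitely many such cones occur, over all numberings. Thus Hoffman's bound, \eqref{ray} and \eqref{f0} give
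\[
\|x-y\|^2\le C\sum_{i\ge j}\big(r_i^2a_i+\beta^{-2}\big)\le Cr_jB .
\]
Sum \eqref{f1} with $w=D_iy$ over $i\ge j$, and use \eqref{f5} and \eqref{f0}:
\begin{align*}
B-\frac{N+1}\beta&\le\langle D^T(u-p),x-y\rangle-\sum_{i<j}\langle u_i-p_i,D_i(x-y)\rangle\\
&\le C\Big(\Gamma+\frac1\beta+\sum_{i<j}a_i\Big)^{1/2}(r_jB)^{1/2}
\le\frac B2+Cr_j\Big(\Gamma+\frac1\beta+\sum_{i<j}a_i\Big).
\end{align*}
Since $r_ja_j\le B$ and $r_j\le C$, we get
\[
a_j\le C\Big(\Gamma+\frac1{\beta r_j}+\sum_{i<j}a_i\Big).
\]
For $i<j$ we have $1/r_i\le1/r_j$, so \eqref{angle} follows by induction on $j\le N$.

It remains to bound the terms of \eqref{f3} with $r_i>r_i^*$. By \eqref{angle}, each of them satisfies
\begin{equation}\label{f6}
(r_i-r_i^*)a_i\le C\big((r_i-r_i^*)\Gamma+1/\beta\big).
\end{equation}
Together with \eqref{f4}, this proves the lemma for $\nu=1/2$. Now let the problem be nondegenerate, so that the $r_i^*$ do not depend on $x$. If $r_i^*=0$, then $r_i\le b_i(z_i)/(1-\|p_i\|)\le C\gamma$, and we use \eqref{f6}. If $r_i>r_i^*>0$, then $a_i\le\gamma/r_i^*$ by \eqref{f0}, and \eqref{f4} gives $(r_i-r_i^*)a_i\le C\gamma^{3/2}$. This proves the lemma for $\nu=1$.
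\end{proof}

Next we derive two recursions. Put $s^k=x^k-x^{k-1}$, $\zeta_k=\nabla F(\ox^k)$, $\gamma_k=F(\ox^k)-\Phi^*$, $\varphi(x)=\frac12\|x-\pi(x)\|_M^2$ and
\[
G_k=\tfrac12\|\zeta_k\|_{M^{-1}}^2,\qquad U_k=\gamma_k-G_k,\qquad T_k=\tfrac12\|s^k\|_M^2,\qquad V_k=\varphi(x^k)-\varphi(x^{k-1}).
\]
The corrected value $U_k$ is familiar from the optimized gradient method \cite{kim}, and projections onto $X^*$ are used to handle nonuniqueness in \cite{adlr}. By \eqref{smooth} and \eqref{huber},
\begin{equation}\label{U}
0\le\Phi(x^k)-\Phi^*\le F(x^k)-\Phi^*\le U_k\le\gamma_k .
\end{equation}

\begin{lemma}\label{rec}
For $k\ge2$ and $\theta=\tau_{k-1}$,
\begin{align}
U_k+T_k&\le U_{k-1}+\theta^2T_{k-1}-G_k,\label{r1}\\
V_k&\le\theta V_{k-1}+2T_{k-1}-\langle\zeta_k,\ox^k-\pi(\ox^k)\rangle+G_k.\label{r2}
\end{align}
\end{lemma}
\begin{proof}
Apply the left inequality in \eqref{smooth} with $x=\ox^k$ and $y=\ox^{k-1}$. Since $y-x=M^{-1}\zeta_{k-1}-\theta s^{k-1}$, it reads
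\[
U_{k-1}\ge U_k+2G_k-\theta\langle\zeta_k,s^{k-1}\rangle .
\]
From $s^k=\theta s^{k-1}-M^{-1}\zeta_k$ we get $T_k=\theta^2T_{k-1}-\theta\langle\zeta_k,s^{k-1}\rangle+G_k$, and \eqref{r1} follows. For \eqref{r2}, combine the two estimates
\begin{align*}
\varphi(x^k)&\le\tfrac12\|x^k-\pi(\ox^k)\|_M^2=\varphi(\ox^k)-\langle\zeta_k,\ox^k-\pi(\ox^k)\rangle+G_k,\\
\varphi(\ox^k)&\le\tfrac12\|\ox^k-\pi(x^{k-1})\|_M^2\\
&=(1+\theta)\varphi(x^{k-1})-\tfrac\theta2\|x^{k-2}-\pi(x^{k-1})\|_M^2+\theta(1+\theta)T_{k-1}\\
&\le\varphi(x^{k-1})+\theta V_{k-1}+2T_{k-1}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
\emph{A priori bounds.} Let $\rho_k=\beta/k^2+1/\beta$ and $w\in X^*$. The point $x^0=\cX(z^0)$ minimizes the nonnegative quadratic $\|Dx-z^0\|^2+\frac\mu\beta\|\cK x-f\|^2$, whose Hessian is $2\cW$. Hence
\[
\|x^0-w\|_\cW^2\le\|Dw-z^0\|^2+\mu\|\cK w-f\|^2\le C .
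\]
By \eqref{basic1}, $F(x^k)-\Phi^*\le C\rho_k$. By \eqref{basic2} and $s^k=(v^k-x^{k-1})/t_k$, also $T_k\le C\rho_k$. A gradient step from any $x$ shows that $\frac12\|\nabla F(x)\|_{M^{-1}}^2\le F(x)-\Phi^*$. So the right inequality in \eqref{smooth} and Young's inequality give $\gamma_k\le2(F(x^{k-1})-\Phi^*)+2T_{k-1}$ for $k\geq 2$. In summary,
\begin{equation}\label{apriori}
F(x^k)-\Phi^*\le C\rho_k\quad(k\ge1),\qquad \gamma_k+T_k\le C\rho_k\quad(k\ge2).
\end{equation}
For $k\ge2\sqrt\beta$ we have $\rho_k\le2$. Then $x^k$ and $\ox^k$ lie in a sublevel set $\cB$ of $\Phi$ that does not depend on $\beta$. For such $k$, Lemma \ref{growth} and \eqref{U} give $\varphi(x^k)\le C\beta U_k$. Since $|\sqrt{\varphi(x^k)}-\sqrt{\varphi(x^{k-1})}|\le\sqrt{T_k}$, we obtain
\begin{equation}\label{V}
|V_k|\le2\sqrt{\varphi(x^k)T_k}+T_k\le C\sqrt\beta\,(U_k+T_k).
\end{equation}

\emph{Absorbing the gradient term.} Let $\sigma=(1+\nu)/(1+2\nu)$, which is $3/4$ for $\nu=1/2$ and $2/3$ for $\nu=1$. Let $k_1=\lceil A\beta^\sigma\rceil$, where $A\ge3$ is a large constant; the constants obtained so far do not depend on $A$. For $k\ge k_1$, insert Lemma \ref{flat} into \eqref{r2}. Using $\gamma_k=U_k+G_k$, $\|\zeta_k\|^2\le C\beta G_k$ and \eqref{apriori}, we get
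\begin{equation}\label{r3}
V_k\le\theta V_{k-1}+2T_{k-1}-2U_k+C\beta\rho_k^\nu G_k+Ce_k,\qquad e_k:=\frac{\beta^{3/2}}{k^3}+\frac1\beta .
\end{equation}
Moreover,
\[
\frac{\beta\rho_k^\nu}k\le\frac{\beta^{1+\nu}}{k^{1+2\nu}}+\frac{\beta^{1-\nu}}k\le\frac2A .
\]
Define
\[
\cE_k:=\Big(1+\frac3k\Big)U_k+T_k+\frac3{2k}V_k .
\]
We fix $A$ so large that, for $k\ge k_1$, the coefficient of $G_k$ in \eqref{r3} is at most $2k/3$ and, by \eqref{V},
\begin{equation}\label{equiv}
\tfrac12(U_k+T_k)\le\cE_k\le3(U_k+T_k).
\end{equation}
Add $3/(2k)$ times \eqref{r3} to \eqref{r1}. The terms in $G_k$ have a nonpositive sum, so
\[
\cE_k\le U_{k-1}+\Big(\theta^2+\frac3k\Big)T_{k-1}+\frac{3\theta}{2k}V_{k-1}+\frac{Ce_k}k .
\]

\emph{Summation.} By \eqref{tau}, the coefficients of $U_{k-1}$, $T_{k-1}$ and $V_{k-1}$ in the last display differ from those in $(1-3/k)\cE_{k-1}$ by $O(k^{-2})$, $O(k^{-3/2})$ and $O(k^{-2})$, respectively. With \eqref{V} and \eqref{equiv}, it follows for $k>k_1$ that
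\[
\cE_k\le\Big(1-\frac3k+\eta_k\Big)\cE_{k-1}+\frac{Ce_k}k,\qquad \eta_k:=C\big(k^{-3/2}+\sqrt\beta\,k^{-2}\big).
\]
Since $1-3/k\le(1-1/k)^3$, this implies
\[
k^3\cE_k\le(1+8\eta_k)(k-1)^3\cE_{k-1}+Ck^2e_k .
\]
We have $\sum_{k>k_1}\eta_k\le C$ because $k_1\ge\sqrt\beta$, and $\cE_{k_1}\le C\rho_{k_1}$ by \eqref{apriori}. Hence, for $k\ge k_1$,
\[
k^3\cE_k\le C\Big(\beta k_1+\beta^{3/2}\log k+\frac{k^3}\beta\Big)\le C\Big(\beta^{1+\sigma}+\frac{k^3}\beta\Big).
\]
In the last step we used that $\beta^{3/2}\log k$ is at most $C\beta^{5/3}$ if $k\le\beta$, and at most $Ck^3/\beta$ if $k>\beta$. By \eqref{U} and \eqref{equiv},
\[
\Phi(x^k)-\Phi^*\le C\Big(\frac{\beta^{1+\sigma}}{k^3}+\frac1\beta\Big)
\]
for $k\ge k_1$. For $k<k_1$ the same bound follows from \eqref{apriori}, as $\beta/k^2\le\beta k_1/k^3$. The right side is at most $2C/\beta$ once $k\ge\beta^{(2+\sigma)/3}$, and this exponent is $11/12$ or $8/9$.
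\end{proof}

\subsection{Proof of Theorem \ref{main2}}
In this subsection, $C$ and $C_1$ denote quantities bounded by universal polynomials in the parameters listed in Theorem \ref{main2}. Put $\Lambda=8+\mu\|\cK\|^2$. We first show that Step 1 selects a single solution.

\begin{lemma}\label{limit}
There is $x^\infty\in X^*$ with $\|y^j-x^\infty\|\le C_12^{-j}$ for all $j$.
\end{lemma}
\begin{proof}
Let $\cW_j$ be the matrix $\cW$ for $\beta=8^j$. Then $D^TD\preceq\cW_{j+1}\preceq\cW_j\preceq\Lambda\,\mathrm{Id}$. For $w\in X^*$, \eqref{basic1} and \eqref{basic2} give
\begin{align}
\Phi(y^j)-\Phi^*&\le2^{1-j}\|y^{j-1}-w\|_{\cW_j}^2+N8^{-j},\label{y1}\\
\|y^j-w\|_{\cW_j}^2&\le\|y^{j-1}-w\|_{\cW_j}^2+N4^{-j}.\label{y2}
\end{align}
Let $w^j$ be the Euclidean projection of $y^j$ onto $X^*$, and $d_j=\|y^j-w^j\|$. Iterating \eqref{y2} shows that $\|y^{j-1}-w^0\|_{\cW_j}^2\le\Lambda d_0^2+N$. Thus $\Phi(y^j)-\Phi^*\le C2^{-j}$ by \eqref{y1}. Lemma \ref{growth} now gives first $d_j\le C$, and then
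\[
d_j^2\le C(\Phi(y^j)-\Phi^*)\le C2^{-j}.
\]
A second use of \eqref{y1}, with $w=w^{j-1}$, improves this to $d_j^2\le C4^{-j}$.

By \eqref{y2} with $w=w^{j-1}$, we have $\|D(y^j-w^{j-1})\|\le C2^{-j}$, and therefore $\|D(w^j-w^{j-1})\|\le C2^{-j}$. Since $\cK w^j=\cK w^{j-1}$,
\[
\lambda_0\|w^j-w^{j-1}\|^2\le\|D(w^j-w^{j-1})\|^2\le C4^{-j}.
\]
So $w^j$ converges to some $x^\infty\in X^*$, and $\|y^j-x^\infty\|\le d_j+\|w^j-x^\infty\|\le C_12^{-j}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
\emph{Identification.} Consider a round $j$ with
\begin{equation}\label{late}
2^{j/2}\ge\max\{2C_1,8/\delta\}.
\end{equation}
By Lemma \ref{limit}, $\|D_i(y^j-x^\infty)\|\le2\|y^j-x^\infty\|\le2^{-j/2}\le\delta/8$ for all $i$. Hence $I=I_j=\{i:D_ix^\infty=0\}$ and $|\delta_j-\delta|\le\delta/8$. The parameters of Step 3 therefore satisfy
\[
1/\beta\le3\delta/4,\qquad L\le24/\delta+\mu\|\cK\|^2\le24\kappa\chi .
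\]
Let $F$ be the restriction of $F_\beta-|I|/(2\beta)$ to $\cV_I$, and let $\cB=\{x\in\cV_I:\|x-x^\infty\|\le\delta/8\}$. Then $F\ge\Phi$ on $\cV_I$. On $\cB$ we have $\|D_ix\|\ge3\delta/4\ge1/\beta$ for $i\notin I$, so $F=\Phi$ there. In particular, $x^\infty$ minimizes $F$. The point $\xi^0=\cP_Iy^j$ lies in $\cB$, and Lemma \ref{lapg} with $w=x^\infty$ shows that all iterates of Step 3 stay in $\cB$.

\emph{One run.} Put $E_l=\Phi(\xi^l)-\Phi^*$ and $Q=96\chi\ge4L/\kappa$. Let $w$ be the projection of $\xi^{l-1}$ onto $X^*\cap\cV_I$. Projections are nonexpansive, so $w\in\cB$ and $F(w)=\Phi^*$. By Lemma \ref{growth}, $\|\xi^{l-1}-w\|^2\le2E_{l-1}/\kappa$. Lemma \ref{lapg} then yields
\begin{equation}\label{run1}
E_l\le Qm_l^{-2}E_{l-1}.
\end{equation}
By convexity, $E_{l-1}\le\|\nabla F(\xi^{l-1})\|\,\|\xi^{l-1}-w\|$, so $\|\nabla F(\xi^{l-1})\|^2\ge\kappa E_{l-1}/2$. The first iteration of a run is a gradient step, and it lowers $F$ by at least $\|\nabla F(\xi^{l-1})\|^2/(2L)$. Hence
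\begin{equation}\label{run2}
E_{l-1}/Q\le\Delta_l\le E_{l-1}.
\end{equation}

\emph{The run lengths.} Let $l\geq2$. If $m_{l-1}^2\ge3Q$, then \eqref{run1} gives $\Delta_{l-1}\ge2E_{l-1}\ge2\Delta_l$, and the length is not doubled after run $l$. As $m_{l+1}\le4m_{l-1}$, every length is at most $4\sqrt{3Q}$. So at most $q=\log_2(4\sqrt{3Q})$ doublings occur. By \eqref{run2}, we always have $\Delta_l\le E_{l-2}\le Q\Delta_{l-1}$, and $\Delta_l\le\Delta_{l-1}/2$ holds with at most $q$ exceptions. Consequently, for every completed run,
\[
E_l\le E_{l-1}\le Q\Delta_l\le(2Q)^{q+1}2^{-l}E_0 .
\]
Also $E_0\le\frac L2(\delta/8)^2\le\Lambda$. Thus Step 3 finds an $\epsilon$-optimal point if
\begin{equation}\label{budget}
4^j\ge4\sqrt{3Q}\,\big\lceil\log_2(\Lambda/\epsilon)+(q+1)\log_2(2Q)\big\rceil .
\end{equation}
Rounds $1,\dots,j$ use at most $3\cdot4^j$ iterations. Taking the least $j$ that satisfies \eqref{late} and \eqref{budget} gives \eqref{lin}.
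\end{proof}

\section{An example with slow convergence}\label{s5}
In this section, we show that no choice of $\beta$ brings Algorithm 1 close to the rate of Algorithm 2. Let $n=4$ and $\mu=2$, and let $\cK$ be the identity. Let $x(r,s)$ be the image whose four rows all equal $\frac12(r+s,\,r-s,\,-r-s,\,s-r)$. Take $f=x(3,\frac12)$ and $z^0=Df$.

\begin{theorem}\label{lower}
This instance is nondegenerate, and there are $c,\epsilon_0>0$ with the following property. If $0<\epsilon\le\epsilon_0$, $\beta>0$, and Algorithm 1 satisfies $\Phi(x^k)-\Phi^*\le\epsilon$ for all $k\ge K$, then $K\ge c\,\epsilon^{-5/6}$.
\end{theorem}

\begin{proof}
Here $c$ and $C$ denote positive absolute constants. The differences along a row of $x(r,s)$ are $(-s,-r,s,r)$, the vertical differences vanish, and $D^TDx(r,s)=2x(r,s)$. It follows that $x^*=x(2,0)$ is the unique solution and that $p=Dx(1,\frac12)$ is a multiplier, with $\|p_i\|=\frac12$ at the flat pixels. By \eqref{gap},
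\begin{equation}\label{ex1}
\Phi(x(r,s))-\Phi^*\ge4(r-2)^2+4|s| .
\end{equation}
Let $S$ be the scalar shrinkage with threshold $1/\beta$. Then $\cS(Dx(r,s))=Dx(S(r),S(s))$ and $x^0=f$. Hence the iterates have the form $x^k=x(r_k,s_k)$ and $\ox^k=x(\bar r_k,\bar s_k)$, with
\[
r_k=\frac{\beta S(\bar r_k)+3}{\beta+1},\qquad s_k=\frac{\beta S(\bar s_k)+1/2}{\beta+1}.
\]
As $F_\beta$ is strongly convex, $x^k$ converges by Lemma \ref{lapg}. So $s_k$ tends to the unique fixed point $1/(2\beta+2)$, and \eqref{ex1} forces $\beta+1\ge2/\epsilon$. We may thus assume that $\beta\ge1/\epsilon$ and that $\omega:=(\beta+1)^{-1/2}$ is small.

Put $e_k=r_k-2$ and $\bar e_k=\bar r_k-2$, so that $e_0=1$. As long as $|\bar e_k|\le1$, we have $e_k=(1-\omega^2)\bar e_k$. This is \eqref{apg} for $F(e)=e^2/2$ and $M=\beta+1$, so Lemma \ref{lapg} shows inductively that $|e_k|,|\bar e_k|\le1$ for all $k$. With $d_k=e_k-e_{k-1}$ and $q_k=(1-\omega^2)\tau_k$, the recursion is
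\begin{equation}\label{ex2}
d_1=-\omega^2,\qquad d_{k+1}=q_kd_k-\omega^2e_k,\qquad e_{k+1}=e_k+d_{k+1}.
\end{equation}
Let $w_k=(e_k,d_k/\omega)$, $m=\lceil1/(2\omega)\rceil$ and $k_0=\lceil8/\omega\rceil$. Since $|d_k|\le k\omega^2$, we have $e_m\ge1/2$. By \eqref{ex2} and \eqref{tau},
\begin{equation}\label{ex3}
\|w_{k+1}-w_k\|\le C\omega\|w_k\|\qquad(k\ge m).
\end{equation}
In particular, $\|w_{k_0}\|\ge c$.

Consider the quadratic forms $H_q(e,d)=\omega^2e^2+(1-q-\omega^2)ed+qd^2$. Substituting \eqref{ex2} shows that $H_{q_k}(e_{k+1},d_{k+1})=q_kH_{q_k}(e_k,d_k)$. Put $J_k=\omega^{-2}H_{q_k}(e_k,d_k)$. For $k\ge k_0$ we have $0\le1-q_k-\omega^2\le\omega/2$ and $3/4\le q_k\le1$, so $\frac12\|w_k\|^2\le J_k\le2\|w_k\|^2$. As $q_k$ increases,
\[
J_{k+1}=q_kJ_k+(q_{k+1}-q_k)\frac{d_{k+1}^2-e_{k+1}d_{k+1}}{\omega^2}\ge q_kJ_k-\frac{q_{k+1}-q_k}\omega J_{k+1}.
\]
Moreover, $\sum_{k\ge k_0}(q_{k+1}-q_k)/\omega\le1/2$ and $(1-\omega^2)^\beta\ge\exp(-1)$. With \eqref{tau}, we conclude that
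\begin{equation}\label{ex4}
\|w_k\|^2\ge c\prod_{j=k_0}^{k-1}\tau_j\ge c\,\frac{\beta^{3/2}}{k^3}\qquad(k_0\le k\le\beta).
\end{equation}

We next pass from $w_k$ to $e_k$. By \eqref{ex3}, there is an absolute $c_0>0$ such that $\|w_j-w_k\|\le\|w_k\|/4$ whenever $k_0\le k\le j\le k+l$, where $l=\lfloor c_0/\omega\rfloor$. If $|e_k|<\|w_k\|/2$, then on this range the numbers $d_j/\omega$ have a constant sign and modulus at least $\|w_k\|/2$. This gives $|e_{k+l}-e_k|\ge c\|w_k\|$. So in all cases $\sup_{j\ge k}|e_j|\ge c\|w_k\|$.

If $K>\beta$, then $K>1/\epsilon$ and we are done. Otherwise $k=\max\{K,k_0\}\le\beta$, and \eqref{ex1} and \eqref{ex4} give $\epsilon\ge c\beta^{3/2}/k^3$. Thus $k\ge c\sqrt\beta\,\epsilon^{-1/3}$. For small $\epsilon$ this exceeds $k_0$, and therefore $K=k\ge c\,\epsilon^{-5/6}$.
\end{proof}

\section{Conclusions}\label{s6}
We have shown that the sAM algorithm of Lei and Xie solves every isotropic TV problem in $O(\epsilon^{-11/12})$ iterations. This is below both the original bound and the usual smoothing bound. With restarts and merging, the count drops to $O(\log(1/\epsilon))$ without any nondegeneracy assumption. The exact worst-case exponent of the unmodified algorithm lies between $5/6$ and $11/12$, and we have not determined it. Our results are theoretical. The constants $C$ and $K_0$ have not been optimized, and the practical performance of Algorithm 2 remains to be tested.

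\begin{thebibliography}{99}
\bibitem{adcock} B. Adcock, M. J. Colbrook and M. Neyra-Nesterenko. Restarts subject to approximate sharpness: a parameter-free and optimal scheme for first-order methods. arXiv:2301.02268.
\bibitem{alamo} T. Alamo, P. Krupa and D. Limon. Restart of accelerated first order methods with linear convergence under a quadratic functional growth condition. arXiv:2102.12387.
\bibitem{aadr} V. Apidopoulos, J.-F. Aujol, C. Dossal and A. Rondepierre. Convergence rates of an inertial gradient descent algorithm under growth and flatness conditions. \emph{Math. Program.} 187, 2021.
\bibitem{adlr} J.-F. Aujol, C. Dossal, H. Labarri\`ere and A. Rondepierre. Strong convergence of FISTA iterates under H\"olderian and quadratic growth conditions. arXiv:2407.17063.
\bibitem{fista} A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.} 2, 2009.
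\bibitem{bt-smooth} A. Beck and M. Teboulle. Smoothing and first order methods: a unified framework. \emph{SIAM J. Optim.} 22, 2012.
\bibitem{cp} A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vision} 40, 2011.
\bibitem{diaz} M. D\'iaz, P. Izquierdo Lehmann, H. Lu and J. Yang. Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436.
\bibitem{ding} L. Ding, H. Lu and J. Yang. On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054.
\bibitem{ffk} F. Facchinei, A. Fischer and C. Kanzow. On the accurate identification of active constraints. \emph{SIAM J. Optim.} 9, 1998.
\bibitem{fnt} J. Fadili, T. T. A. Nghia and T. T. T. Tran. Sharp, strong and unique minimizers for low complexity robust recovery. arXiv:2111.05444.
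\bibitem{gil} E. Gil Torres, M. Jacobs and X. Zhang. Asymptotic linear convergence of ADMM for isotropic TV norm compressed sensing. arXiv:2505.01240.
\bibitem{goldfarb} D. Goldfarb and W. Yin. Second-order cone programming methods for total variation-based image restoration. \emph{SIAM J. Sci. Comput.} 27, 2005.
\bibitem{hoffman} A. J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49, 1952.
\bibitem{kim} D. Kim and J. A. Fessler. Optimized first-order methods for smooth convex minimization. \emph{Math. Program.} 159, 2016.
\bibitem{cut} L. Landrieu and G. Obozinski. Cut pursuit: fast algorithms to learn piecewise constant functions on general weighted graphs. \emph{SIAM J. Imaging Sci.} 10, 2017.
\bibitem{LX} Y. Lei and J. Xie. A symmetric alternating minimization algorithm for total variation minimization. arXiv:2002.09180.
\bibitem{liang} J. Liang, J. Fadili and G. Peyr\'e. Local linear convergence analysis of primal-dual splitting methods. arXiv:1705.01926.
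\bibitem{nes-book} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{nes-smooth} Y. Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.} 103, 2005.
\bibitem{overton} M. L. Overton. A quadratically convergent method for minimizing a sum of Euclidean norms. \emph{Math. Program.} 27, 1983.
\bibitem{roulet} V. Roulet and A. d'Aspremont. Sharpness, restart, and acceleration. \emph{SIAM J. Optim.} 30, 2020.
\bibitem{rof} L. I. Rudin, S. Osher and E. Fatemi. Nonlinear total variation based noise removal algorithms. \emph{Physica D} 60, 1992.
\bibitem{shi} B. Shi, S. S. Du, M. I. Jordan and W. J. Su. Understanding the acceleration phenomenon via high-resolution differential equations. \emph{Math. Program.} 195, 2022.
\bibitem{ftvd} Y. Wang, J. Yang, W. Yin and Y. Zhang. A new alternating minimization algorithm for total variation image reconstruction. \emph{SIAM J. Imaging Sci.} 1, 2008.
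\bibitem{zts} G. Zhou, K. C. Toh and D. Sun. Globally and quadratically convergent algorithm for minimizing the sum of Euclidean norms. \emph{J. Optim. Theory Appl.} 119, 2003.
\bibitem{zhouso} Z. Zhou and A. M.-C. So. A unified approach to error bounds for structured convex optimization problems. \emph{Math. Program.} 165, 2017.
\end{thebibliography}

\end{document}
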